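# Short proofs for learning time-scales in two-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer network is trained on a single-index target, the risk can stay nearly constant for a long time and then drop abruptly. Berthier, Montanari and Zhou determined the time and the duration of this drop in a model that retains one Hermite component. We give a short proof of their theorem. Measuring time by the integrated residual decouples the neurons exactly, and the result then follows from elementary monotonicity properties of one planar equation.

We also give a short proof of their guarantee for online stochastic gradient descent, with a corrected dependence of the failure probability on the width. One Grönwall estimate replaces the separate approximations in dimension, width, step size, noise and projection.

## 1 Introduction

Berthier, Montanari and Zhou [BMZ] study a two-layer network whose output weights are trained $1/\varepsilon$ times faster than its hidden weights. They conjecture that the Hermite components of the target are learnt one after another, and they prove the following.

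1. *A long plateau.* In a simplified flow that keeps only the component of degree $l\ge2$, learning takes a time of order $\varepsilon^{1/(2l)}$.
2. *A short drop.* With finitely many neurons, the decrease of the risk lasts only $O(\varepsilon^{1/(l+1)})$.
3. *Collapse.* For an unfavorable initialization, the neurons instead lose their alignment with the target.

These statements form Theorem 1 of [BMZ], which is our main subject. The other end result of that paper, its Theorem 3, says that the conjecture implies learning from $O(d)$ samples in dimension $d$. We prove both without using any result of [BMZ].

**A common clock.** The original proof of Theorem 1 makes three comparisons with auxiliary differential equations and argues by contradiction along a subsequence. It reduces one family of initializations to another through a logarithmic first integral and a hitting time. We use instead that the neurons interact only through one scalar, which multiplies all their velocities. After a change of time, the two favorable families become a single case, and the escape time is bounded by one explicit integral.

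**A common state space.** The original proof of Theorem 3 passes from projected stochastic gradient descent (SGD) to unprojected SGD, gradient descent, gradient flow, infinite dimension, and finally infinite width. We regard the overlaps of a network of any size as a step function on the unit square. Projected SGD is then an approximate solution of an equation that the infinite network solves exactly, and we compare the two directly.

Both printed statements need some care. For Theorem 1 we make explicit three conventions used in the original proof (Remark 4.1). For Theorem 3 we correct the failure probability (Remark 5.1). Appendix C explains why these are necessary.

Section 2 fixes the model and Section 3 credits earlier ideas. Sections 4 and 5 state the results, whose proofs occupy Appendices A and B. The two proofs are independent.

**Notations.** Limits and the symbols $o,O,\Theta,\gg$ refer to $\varepsilon\to0$, except in Appendix B, where $\varepsilon$ is fixed. Numbered results of [BMZ] refer to the arXiv version.

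## 2 Setting and the conjectured learning order

A sample consists of $x\sim\mathsf N(0,I_d)$ and $y=\varphi(\langle u_*,x\rangle)$, where $d\ge2$ and $u_*\in\mathbb S^{d-1}$. The network and its risk are
$$
f(x)=\frac1m\sum_{i=1}^m a_i\,\sigma(\langle u_i,x\rangle),\qquad \mathscr R(a,u)=\tfrac12\,\mathbb E\,(y-f(x))^2 .
$$
The pairs $(a_i,u_i)$ are initialized independently with law $\mathrm P_A\otimes\mathrm{Unif}(\mathbb S^{d-1})$. Gradient flow is
$$
\varepsilon\,\partial_ta_i=-m\,\partial_{a_i}\mathscr R,\qquad \partial_tu_i=-m\,(I_d-u_iu_i^\top)\nabla_{u_i}\mathscr R. \tag{1}
$$
Let $\mathscr R_\infty(t,\varepsilon)$ be the limit of its risk as $d\to\infty$ and then $m\to\infty$. Write $\sigma_k,\varphi_k$ for the coefficients of $\sigma,\varphi$ in the orthonormal Hermite basis.

**Definition 1** ([BMZ]). Put $t_0=0$, $t_1=\varepsilon^{1/2}\log(1/\varepsilon)/(4|\sigma_1\varphi_1|)$, and $t_l=c_l\,\varepsilon^{1/(2l)}$ for $l\ge2$. The *canonical learning order holds up to level $L$* if $\mathscr R_\infty$ exists, tends to its initial value for $t=o(\varepsilon)$, and, for some $c_2,\dots,c_{L+1}>0$ and all $1\le l\le L+1$,
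$$
\mathscr R_\infty(t,\varepsilon)\to\frac12\sum_{k\ge l}\varphi_k^2\qquad\text{whenever}\quad t-t_{l-1}\gg\varepsilon^{1/l},\quad t_l-t\gg\varepsilon^{1/(l+1)} .
$$

## 3 Further related work

The closest later work is by Gerbelot and Mourrat [GM]. They prove the predicted time-scales for the constant and linear components of the infinite-width flow. They also show that these components continue to affect the quadratic phase. Their results concern the interaction between degrees, which the simplified flow omits. We know of no proof of the two theorems treated here other than those in [BMZ].

The integrated residual is a familiar tool in the study of implicit bias [GWBNS, W+]. Our function $q$ is a one-sided form of the balance invariant of homogeneous networks [DHL], and [BMZ] use an exact version of that invariant. The scaling of time with the size of a small initialization is standard for homogeneous flows; see [KH]. Lemma 1(ii) is an inequality of Łojasiewicz type and quantifies an algebraic lemma of [BMZ]. Our argument for the short drop, which selects one large neuron, is theirs.

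The description of online SGD by overlaps goes back to Saad and Solla [SS]. Rigorous versions, which split a step into drift, martingale and remainder, appear in [G+, V+, BGJ]. Arnaboldi et al. [A+] connect this description to the mean-field limit, relying on [V+] and [MMM], and are the closest precedent for Appendix B. Equations (9) and (10) below are those of [BMZ]. Deriving a mean-field limit from stability in the initial datum is Dobrushin's idea [D], and viewing matrices as step functions comes from graph limits [LS].

## 4 Time-scales of the simplified gradient flow

Fix $l\ge2$ with $\sigma_l\varphi_l\neq0$, and set
$$
\lambda=\varepsilon^{1/(2l(l+1))},\qquad \kappa=\varepsilon^{1/(l+1)}=\lambda^{2l}.
$$
Neurons are indexed by a probability space $(\Omega,\rho)$. In the rescaled variables of [BMZ, Section 6], with tildes dropped, the simplified flow is
$$
\partial_\tau a=\sigma_l\,e\,s^l,\qquad \partial_\tau s=l\sigma_l\,e\,as^{l-1}(1-\kappa s^2),\qquad e=\varphi_l-\sigma_l\int as^l\,\mathrm d\rho . \tag{2}
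$$
Its risk is $\mathscr R_l=e^2/2$, and the original time is $t=\kappa\tau$. The initial values $a_0(\omega),s_0(\omega)$ may depend on $\varepsilon$. They are of order $\lambda$ in [BMZ]; we only need
$$
|a_0(\omega)|,\ |s_0(\omega)|\le K\lambda\qquad\text{for all }\omega, \tag{3}
$$
with $K$ fixed. Let $\chi=\sigma_l\varphi_l\,\lambda^{-(l+1)}a_0s_0^l$, and define three sets of neurons:
$$
\begin{aligned}
A&=\{\liminf\chi>0\},\\
B&=\{\limsup\chi<0,\ \ \liminf s_0^2/a_0^2>l\},\\
D&=\{\limsup\chi<0,\ \ \limsup s_0^2/a_0^2<l\}.
\end{aligned}
$$
Finally, let $\tau(\Delta)=\inf\{\tau\ge0:\mathscr R_l(\tau)\le\Delta\}$.

**Theorem 1** ([BMZ, Theorem 1]). *Let $(a,s)$ solve (2), with initial values satisfying (3).*

*(a), (b) Suppose that $\rho(A)>0$ or $\rho(B)>0$. Then $\tau(\Delta)=\Theta(\lambda^{1-l})$ for each $\Delta\in(0,\varphi_l^2/2)$.*

*If moreover $\rho$ consists of finitely many atoms, there is $\tau_*(\varepsilon)=\Theta(\lambda^{1-l})$ with the following property. For each $\Delta>0$ there is $c_*(\Delta)$ such that, for all small $\varepsilon$,*
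$$
\tau\le\tau_*-c_*\ \Longrightarrow\ \mathscr R_l(\tau)\ge\tfrac12\varphi_l^2-\Delta,\qquad\quad \tau\ge\tau_*+c_*\ \Longrightarrow\ \mathscr R_l(\tau)\le\Delta .
$$

*(c) Suppose that $\rho(D)=1$, and that the resulting inequalities $\chi\le0$ and $s_0^2\le la_0^2$ hold almost everywhere for all $\varepsilon$ below a common threshold. Then, for each $\omega\in D$, each $\Delta>0$ and all small $\varepsilon$,*
$$
\tau\ge\frac{2K}{|\sigma_l\varphi_l|\,\Delta^l}\,\lambda^{1-l}\ \Longrightarrow\ |s(\omega,\tau)|\le\Delta\lambda .
$$

*In the original time, $\tau=\Theta(\lambda^{1-l})$ means $t=\Theta(\varepsilon^{1/(2l)})$, and a window of bounded length in $\tau$ has length $O(\varepsilon^{1/(l+1)})$.*

Appendix A contains the proof.

**Remark 4.1.** The following conventions are not spelled out in the statement in [BMZ], but its proof uses each of them.

- The bound (3) is uniform in $\omega$.
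- A "discrete" measure has finitely many atoms.
- In (c), the inequalities on the initial values set in at a common $\varepsilon$. This is automatic for finitely many atoms, and whenever $(a_0,s_0)/\lambda$ does not depend on $\varepsilon$.

The theorem is false if any one of them is dropped (Appendices C.1–C.3). As in that proof, we read the factor $\sigma_l\varphi_l$ as standing inside the limits.

## 5 Stochastic gradient descent

Given a fresh sample $(x,y)$, projected SGD with step size $\eta$ performs the update
$$
a_i^+=a_i+\frac\eta\varepsilon\,(y-f(x))\,\sigma(\langle u_i,x\rangle),\qquad u_i^+=\frac{u_i+\eta g_ix}{\|u_i+\eta g_ix\|}, \tag{4}
$$
where $g_i=a_i\,(y-f(x))\,\sigma'(\langle u_i,x\rangle)$. Let $\mathscr R^{(n)}$ be the risk after $\lfloor n\rfloor$ steps. Define
$$
U(r)=\sum_{k\ge0}\sigma_k^2r^k,\qquad V(r)=\sum_{k\ge0}\sigma_k\varphi_kr^k .
$$
For standard Gaussians $G,G'$ with correlation $r$, these equal $\mathbb E\,\sigma(G)\sigma(G')$ and $\mathbb E\,\varphi(G)\sigma(G')$. We assume:

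**H1.** $\mathrm P_A$ has bounded support.

**H2.** $\sigma$ and $\varphi$ are bounded, and $\sigma$ is Lipschitz.

**H3.** $U'$ and $V'$ are bounded on $(-1,1)$.

These conditions follow from the assumptions of [BMZ, Section 7], as we check in Appendix B.3.

**Proposition 1** (SGD and the infinite network). *Under H1–H3, the risk of (1) converges in probability to a deterministic limit $\mathscr R_\infty(t,\varepsilon)$ as $m,d\to\infty$, in any order. For all $\varepsilon,T>0$ there is $C=C(\varepsilon,T,\sigma,\varphi,\mathrm P_A)$ such that, if $z\ge0$ and $\gamma:=\eta(d+\log m+z)\le1$, then with probability at least $1-e^{-z}$,*
$$
\sup_{t\le T}\big|\mathscr R^{(t/\eta)}-\mathscr R_\infty(t,\varepsilon)\big|\le C\Big(\frac1{\sqrt d}+\sqrt{\frac{1+z}m}+\sqrt\gamma\Big).
$$

**Theorem 2** ([BMZ, Theorem 3], corrected). *Assume H1–H3 and fix $\delta>0$. Suppose that the canonical learning order holds up to a level $L\ge2$ with $\sum_{k>L}\varphi_k^2\le\delta/2$. Then there are $\varepsilon_*,T_0>0$ and, for each $\varepsilon\le\varepsilon_*$, a constant $M=M(\varepsilon,\delta)$ with the following property. If $d,m\ge M$, $z\ge0$, and*
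$$
T=T_0\,\varepsilon^{1/(2L)},\qquad \eta=\frac1{M(d+\log m+z)},\qquad n=MT(d+\log m+z),
$$
*then*
$$
\mathbb P\big(\mathscr R^{(n)}>\delta\big)\le e^{-\min(z,\,m/M)} .
$$

Appendix B proves both statements.

**Remark 5.1.** The printed theorem asserts the bound $e^{-z}$ for $m\ge\max(M,z)$. We obtain it for $m\ge\max(M,Mz)$. The proof in [BMZ] also arrives at a bound of the form $e^{-z}+e^{-C'm}$, and then discards the constant $C'$. Appendix C.4 shows that this is not legitimate: every nontrivial instance of the hypothesis with a centered activation yields a counterexample to the printed version.

## 6 Discussion

**Scope.** Neither theorem establishes the canonical learning order. The change of time in Theorem 1 works because there is only one residual. With several Hermite components there is no common clock.

**Constants.** The constant in Proposition 1 comes from Grönwall's inequality and grows very quickly as $\varepsilon\to0$. We have not optimized it, since Theorem 2 allows any dependence on $\varepsilon$. Our argument bypasses the comparison of individual weight vectors in [BMZ, Theorem 2], and we do not reprove that comparison.

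## References

[A+] L. Arnaboldi, L. Stephan, F. Krzakala, B. Loureiro. From high-dimensional & mean-field dynamics to dimensionless ODEs: a unifying approach to SGD in two-layers networks. COLT, 2023.

[BGJ] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS, 2022.

[BMZ] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. *Found. Comput. Math.*, 2024. arXiv:2303.00055.

[D] R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.* 13, 1979.

[DHL] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[G+] S. Goldt, M. Advani, A. Saxe, F. Krzakala, L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. NeurIPS, 2019.

[GM] C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869, 2026.

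[GWBNS] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.

[KH] A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.

[LS] L. Lovász, B. Szegedy. Limits of dense graph sequences. *J. Combin. Theory Ser. B* 96, 2006.

[McD] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[MMM] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.

[SS] D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.

[V+] R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. NeurIPS, 2022.

[W+] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

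## Appendix A. Proof of Theorem 1

### A.1 The clock

The system (2), its risk and $\chi$ are unchanged if we negate the pair $(\sigma_l,\varphi_l)$ or the pair $(\sigma_l,a)$. The same is true if we replace $(a,s)$ by $((-1)^la,-s)$ on any set of neurons. We may therefore assume $\sigma_l,\varphi_l>0$ and $s_0\ge0$. For small $\varepsilon$ every neuron starts in the strip $0\le s\le\kappa^{-1/2}$. It stays there, because both boundary lines are invariant.

Consider in this strip the planar equation
$$
a'=s^l,\qquad s'=l\,as^{l-1}(1-\kappa s^2), \tag{5}
$$
with time variable $\theta$. Its solutions are global, since $a'$ is bounded. Along them, $h=as^l$ satisfies
$$
h'=s^{2l}+l^2a^2s^{2l-2}(1-\kappa s^2)\ \ge0 . \tag{6}
$$
The vector field of (2) is that of (5) multiplied by $\sigma_le$. Hence, with $h'$ given by (6),
$$
\partial_\tau e=-\sigma_l^2\,e\int h'\,\mathrm d\rho . \tag{7}
$$
Since $e(0)=\varphi_l+O(\lambda^{l+1})$, the residual $e$ is positive and nonincreasing. Define the clock
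$$
\theta(\tau)=\sigma_l\int_0^\tau e,\qquad\text{so that}\qquad \sigma_l\,e(\tau)\,\tau\ \le\ \theta(\tau)\ \le\ 2\sigma_l\varphi_l\,\tau . \tag{8}
$$
By uniqueness, the position of a neuron at time $\tau$ is the solution of (5) from its initial value, evaluated at $\theta(\tau)$.

### A.2 A single neuron

Set
$$
q=s^2-l\min(a,0)^2,\qquad p=\frac{2l}{l+1}\in(1,2),\qquad H=(2\kappa)^{-(l+1)/2}.
$$
Note that $H\to\infty$. A subscript $0$ denotes an initial value.

**Lemma 1.** *Let $(a,s)$ solve (5) in the strip, and let $b>0$.*

*(i) If $|a_0|,s_0\le b$, then $|a|,s\le2b$ for $\theta\le(2b)^{1-l}/(2l)$.*

*(ii) At all times, $h'\ge\min(|h|,H)^p$.*

*(iii) If $q_0\ge b^2$ and $h_0\ge-H$, then $h\ge H$ for $\theta\ge8b^{1-l}$.*

*(iv) If $a_0<0$ and $s_0^2<l(1-\kappa s_0^2)a_0^2$, then $a$ stays negative, $s$ is nonincreasing, and $s^l\le|a_0|/\theta$.*

*Proof.* (i) While $|a|,s\le2b$, both speeds are at most $l(2b)^l$.

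(ii) If $\kappa s^2\ge1/2$, then $h'\ge s^{2l}\ge H^p$. Otherwise (6) gives
$$
h'\ge s^{2l-2}(s^2+a^2)\ge s^{2l-2}\,|a|^ps^{2-p}=|h|^p .
$$

(iii) We have $q'=2l\,as^l(1-\kappa s^2)$ when $a\ge0$, and $q'=-2l\kappa\,as^{l+2}$ when $a<0$. Both are nonnegative, so $s^2\ge q\ge b^2$ at all times. By (6) and (ii), $h'\ge\max(b^{2l},|h|^p)$ while $|h|\le H$. Thus the increasing function $h$ reaches $H$ within time
$$
\int_{\mathbb R}\frac{\mathrm dh}{\max(b^{2l},|h|^p)}=\frac{4l}{l-1}\,b^{1-l}\le8b^{1-l}.
$$

(iv) Let $k=l(1-\kappa s_0^2)$. While $a<0$, the function $s$ is nonincreasing, and so
$$
(ka^2-s^2)'=2l\kappa\,as^l(s^2-s_0^2)\ge0 .
$$
Hence $ka^2\ge ka_0^2-s_0^2>0$, and $a$ never reaches zero. Finally, $\theta\,s(\theta)^l\le\int_0^\theta s^l=a(\theta)-a_0\le|a_0|$. ∎

### A.3 Conclusion of the proof

**Lower bound on $\tau(\Delta)$.** By Lemma 1(i) with $b=K\lambda$, we have $e=\varphi_l+O(\lambda^{l+1})$ until the clock reaches a fixed multiple of $\lambda^{1-l}$. By (8), this takes a time at least of order $\lambda^{1-l}$.

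**Upper bound on $\tau(\Delta)$.** On $A\cup B$ we have $\liminf|\chi|>0$, so (3) gives $\liminf s_0/\lambda>0$. Eventually $q_0=s_0^2$ on $A$, and $q_0=s_0^2(1-la_0^2/s_0^2)$ on $B$. Thus $\liminf q_0/\lambda^2>0$ on a set of positive measure. By Fatou's lemma, there is $c>0$ such that $\rho(q_0\ge c^2\lambda^2)\ge c$ for all small $\varepsilon$.

The clock never reaches $8(c\lambda)^{1-l}$. If it did, these neurons would have $h\ge H$ by Lemma 1(iii), while all others have $h\ge h_0\ge-(K\lambda)^{l+1}$. This would give $e\le\varphi_l-\sigma_lcH+o(1)<0$, whereas $e>0$. Therefore (8) yields
$$
e(\tau)\le\frac{8(c\lambda)^{1-l}}{\sigma_l\,\tau}\qquad\text{for all }\tau>0,
$$
and so $\tau(\Delta)=O(\lambda^{1-l})$.

**The window.** Let $w>0$ be the smallest mass of an atom, and put $\tau_*=\tau(\varphi_l^2/4)$. We may assume $\Delta<\varphi_l^2/4$. While $\mathscr R_l\in[\Delta,\varphi_l^2/2-\Delta]$,
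$$
\sigma_l\int h\,\mathrm d\rho=\frac{\varphi_l^2-e^2}{\varphi_l+e}\ge\frac\Delta{\varphi_l}.
$$
So some atom has $h\ge\Delta/(\sigma_l\varphi_l)$. For small $\varepsilon$, (7) and Lemma 1(ii) give
$$
-\partial_\tau\mathscr R_l=2\sigma_l^2\,\mathscr R_l\int h'\,\mathrm d\rho\ \ge\ v:=2\sigma_l^2\,\Delta\,w\Big(\frac{\Delta}{\sigma_l\varphi_l}\Big)^p .
$$
The risk is nonincreasing, lies in this interval at time $\tau_*$, and crosses it in time at most $c_*=\varphi_l^2/(2v)$. This proves (a) and (b).

**Collapse.** Fix $\omega\in D$ and let $\theta_1=K\Delta^{-l}\lambda^{1-l}$. For small $\varepsilon$, Lemma 1(iv) applies to $\omega$ and gives $s(\omega)\le\Delta\lambda$ whenever $\theta\ge\theta_1$. It suffices to show that $e\ge\varphi_l/2$ while $\theta\le\theta_1$, for then the clock reaches $\theta_1$ by time $2\theta_1/(\sigma_l\varphi_l)$.

In the variables $(a/\lambda,s/\lambda)$ and the time $\lambda^{l-1}\theta$, equation (5) keeps its form, with $\kappa$ replaced by $\kappa\lambda^2\to0$. Almost every neuron starts in the compact triangle
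$$
\{-K\le a\le0,\ \ 0\le s\le\sqrt l\,|a|\}.
$$
When the parameter is zero, this triangle is forward invariant: $s^2-la^2$ is conserved, $a$ is nondecreasing, and the origin is an equilibrium. By continuous dependence on the parameter, solutions starting in the triangle remain uniformly bounded on the fixed interval $[0,K\Delta^{-l}]$ for small $\varepsilon$. Hence $e=\varphi_l+O(\lambda^{l+1})$ while $\theta\le\theta_1$. This proves (c). ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

### B.1 Proof of Proposition 1

Here all times lie in $[0,T]$. Constants, including those in $O(\cdot)$, depend only on $\varepsilon,T,\sigma,\varphi,\mathrm P_A$.

**One equation for all networks.** A *state* is a bounded measurable family $Z=(a_i,s_i,r_{ij})$ indexed by $i,j\in(0,1]$, with $r$ symmetric and $|s|,|r|\le1$. Its norm is $\|Z\|=\|a\|_{L^1}+\|s\|_{L^1}+\|r\|_{L^1}$.

A network defines a state as follows. Sort the neurons by their initial output weights, assign them consecutive intervals of length $1/m$, and put $s_i=\langle u_i,u_*\rangle$ and $r_{ij}=\langle u_i,u_j\rangle$. Expanding the square shows that the risk is
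$$
\mathscr R(Z)=\tfrac12\|\varphi\|_{L^2}^2-\int a_iV(s_i)\,\mathrm di+\tfrac12\iint a_ia_jU(r_{ij})\,\mathrm di\,\mathrm dj .
$$
Under (1), therefore,
$$
\partial_tu_i=a_i\Big(V'(s_i)(u_*-s_iu_i)-\int a_\nu U'(r_{i\nu})(u_\nu-r_{i\nu}u_i)\,\mathrm d\nu\Big).
$$
We set $U'(\pm1)=V'(\pm1)=0$; by H3, the corresponding spherical gradients vanish there. Taking inner products gives $\partial_tZ=\Psi(Z)$, where
$$
\begin{aligned}
\Psi^a_i&=\varepsilon^{-1}\Big(V(s_i)-\int a_\nu U(r_{i\nu})\,\mathrm d\nu\Big),\\
\Psi^s_i&=a_i\Big(V'(s_i)(1-s_i^2)-\int a_\nu U'(r_{i\nu})(s_\nu-r_{i\nu}s_i)\,\mathrm d\nu\Big),\\
\Psi^r_{ij}&=a_i\Big(V'(s_i)(s_j-s_ir_{ij})-\int a_\nu U'(r_{i\nu})(r_{j\nu}-r_{i\nu}r_{ij})\,\mathrm d\nu\Big)+(i\leftrightarrow j).
\end{aligned}\tag{9}
$$
These formulas make sense for every state and involve neither $m$ nor $d$.

We have $|\Psi^a_i|\le C(1+\sup|a|)$. By H2, an SGD step likewise changes $a_i$ by at most $C\eta(1+\sup|a|)$. With H1, this gives the deterministic bound $\sup|a|\le C$ for all the evolutions considered below.

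**The infinite network.** If $r_{ij}=s_is_j$, then
$$
\Psi^s_i=a_i(1-s_i^2)\Big(V'(s_i)-\int a_\nu s_\nu U'(s_is_\nu)\,\mathrm d\nu\Big),\qquad \Psi^r_{ij}=s_j\Psi^s_i+s_i\Psi^s_j . \tag{10}
$$
So solving for $(a,s)$ with $r_{ij}=s_is_j$ produces a solution of $\partial_tZ=\Psi(Z)$. Let $Z^*$ be the one that starts with $s=0$ and with $a$ equal to the quantile function of $\mathrm P_A$.

Since $U$ and $V$ are smooth on $(-1,1)$, Picard's theorem in the supremum norm applies as long as $a$ is bounded and $s$ stays away from $\pm1$. By (10) and H3, $|\partial_t\operatorname{artanh}s_i|\le C$. Hence $Z^*$ exists on $[0,T]$, and $|s^*|,|r^*|\le1-c$ for some $c>0$.

**Stability.** Each $F\in\{U,V,U',V'\}$ satisfies
$$
|F(r)-F(r^*)|\le C|r-r^*|\qquad\text{for }|r|\le1,\ |r^*|\le1-c .
$$
Indeed, use smoothness if $|r|\le1-c/2$, and boundedness otherwise. Every term of $\Psi$ and $\mathscr R$ is a product of bounded factors, each a coordinate of $Z$ or such a function of a coordinate. Consequently, for states with $\sup|a|\le C$,
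$$
\|\Psi(Z)-\Psi(Z^*(t))\|+|\mathscr R(Z)-\mathscr R(Z^*(t))|\le C\,\|Z-Z^*(t)\| .
$$
For any path $Z(t)$ of such states, Grönwall's inequality now gives
$$
\sup_{t\le T}|\mathscr R(Z(t))-\mathscr R(Z^*(t))|\le C\,\mathcal E,\qquad \mathcal E:=\sup_{t\le T}\Big\|Z(t)-Z^*(0)-\int_0^t\Psi(Z)\Big\| . \tag{11}
$$
It remains to bound $\mathcal E$.

**The initial error.** Let $F_A$ be the distribution function of $\mathrm P_A$, and $F_m$ the empirical distribution function of the $a_i(0)$. The $L^1$ distance between two quantile functions equals that between the distribution functions. Hence, at time zero,
$$
\mathcal E_0:=\|Z(0)-Z^*(0)\|=\int_{\mathbb R}|F_m-F_A|+\frac1m\sum_i|s_i|+\frac1{m^2}\sum_{i,j}|r_{ij}| .
$$
We have $\mathbb E|F_m-F_A|\le m^{-1/2}$ pointwise, and $\mathbb Es_i^2=\mathbb Er_{ij}^2=1/d$ for $i\ne j$. The diagonal contributes $1/m$. By H1, therefore, $\mathbb E\,\mathcal E_0\le C(m^{-1/2}+d^{-1/2})$.

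Replacing one of the $m$ independent neurons changes $\mathcal E_0$ by at most $C/m$. The bounded differences inequality [McD] then gives $\mathbb P(\mathcal E_0\ge\mathbb E\,\mathcal E_0+\alpha)\le e^{-2m\alpha^2/C^2}$. So, outside an event of probability $e^{-z}/3$,
$$
\mathcal E_0\le C\Big(d^{-1/2}+\sqrt{(1+z)/m}\Big). \tag{12}
$$
For gradient flow, $\mathcal E=\mathcal E_0$. Thus (11) proves the first assertion, with $\mathscr R_\infty(t,\varepsilon)=\mathscr R(Z^*(t))$.

**The error of SGD.** For a unit vector $u$, the normalization $u^+=(u+v)/\|u+v\|$ satisfies
$$
u^+-u=v-\langle u,v\rangle u+O(\|v\|^2),\qquad \|u^+-u\|=O(\|v\|).
$$
This is Taylor's formula for $\|v\|\le1/2$, and is trivial otherwise. Write $G_i=\langle u_i,x\rangle$ and $G_*=\langle u_*,x\rangle$. One step of (4) then changes the state by $\eta X+O(\eta^2\|x\|^2)$ in each coordinate, where
$$
\begin{gathered}
X^a_i=\varepsilon^{-1}(y-f(x))\,\sigma(G_i),\qquad X^s_i=g_i(G_*-s_iG_i),\\
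X^r_{ij}=g_i(G_j-r_{ij}G_i)+g_j(G_i-r_{ij}G_j).
\end{gathered}
$$
By H2 we may differentiate the risk under the expectation. This shows that $X^a_i$ and $g_i(x-G_iu_i)$ are unbiased estimates of the velocities in (1). Hence $\mathbb E[X\mid\text{past}]=\Psi(Z)$.

Let $Z(t)$ be the state after $\lfloor t/\eta\rfloor$ steps, let $N=\lfloor T/\eta\rfloor$, and let $\xi_k$ be the value of $X-\Psi(Z)$ at step $k$. Summing the steps gives
$$
\mathcal E\le\mathcal E_0+\eta\max_{n\le N}\Big\|\sum_{k\le n}\xi_k\Big\|+C\eta^2\sum_{k\le N}\|x_k\|^2+C\eta . \tag{13}
$$

We have $|g_i|\le C$, and $G_i,G_*$ are standard Gaussians given the past. So each of the at most $3m^2$ coordinates $\xi$ of $\xi_k$ satisfies $\mathbb E[e^{\beta\xi}\mid\text{past}]\le e^{C\beta^2}$ for all real $\beta$. By the maximal Azuma inequality, the partial sums of one coordinate leave $[-\alpha,\alpha]$ within $N$ steps with probability at most $2e^{-\alpha^2/(4CN)}$. A union bound shows that, outside an event of probability $e^{-z}/3$, the second term of (13) is at most
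$$
C\sqrt{\eta(1+\log m+z)}\le C\sqrt\gamma .
$$

Finally, $\mathbb E\exp(\frac14\sum_{k\le N}\|x_k\|^2)=2^{Nd/2}$. By Markov's inequality, outside an event of probability $e^{-z}/3$, the last two terms of (13) are at most $C\eta^2(Nd+1+z)+C\eta\le C\gamma$. Inserting these bounds and (12) into (13), and applying (11), proves the proposition. ∎

### B.2 Proof of Theorem 2

Take $T_0=2c_L$, so that $T=2t_L$. Since $L\ge2$, we have $T-t_L\gg\varepsilon^{1/(L+1)}$ and $t_{L+1}-T\gg\varepsilon^{1/(L+2)}$. Definition 1 gives
$$
\mathscr R_\infty(T,\varepsilon)\to\frac12\sum_{k>L}\varphi_k^2\le\frac\delta4 .
$$
Choose $\varepsilon_*$ so that $\mathscr R_\infty(T,\varepsilon)\le\delta/2$ for $\varepsilon\le\varepsilon_*$.

Apply Proposition 1 with $z'=\min(z,m/M)$ in place of $z$, so that $\gamma\le1/M$. With probability at least $1-e^{-z'}$, we get $\mathscr R^{(n)}\le\delta/2+4C/\sqrt M$. It suffices to take $M=\max(2,(8C/\delta)^2)$. ∎

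### B.3 The assumptions of [BMZ] imply H1–H3

Section 7 of [BMZ] assumes H1 and the boundedness of $\sigma$ and $\varphi$. It also assumes that $\sigma'(\langle u,x\rangle)(x-\langle u,x\rangle u)$ is sub-Gaussian. Projecting on a unit vector orthogonal to $u$ gives $\mathbb E\exp(\beta^2\sigma'(G)^2/2)\le e^{C\beta^2}$ for all $\beta$. Letting $\beta\to\infty$ shows that $\sigma'$ is essentially bounded, which gives H2.

It further assumes that $\mathbb E[y\,\sigma(\langle u,x\rangle)]$ has a bounded Lipschitz gradient in $u$. The spherical gradient is then Lipschitz, and it vanishes at $\pm u_*$ by symmetry. At a point with $s=\langle u,u_*\rangle$, its norm is $|V'(s)|\sqrt{1-s^2}$. That point is within distance $\sqrt{2(1-s^2)}$ of one of $\pm u_*$, so $V'$ is bounded. The same argument applies to $U'$, which gives H3.

## Appendix C. Counterexamples to broader statements

Nothing in this appendix is used in the proofs. In the first three cases, $\sigma_l=\varphi_l=1$.

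### C.1 Case 1: the bound (3) is not uniform

On $\Omega=(0,1)$ with Lebesgue measure, take $a_0=s_0=\lambda\min(1/\omega,\log(1/\varepsilon))$. Every neuron is of order $\lambda$, and $A=\Omega$. For any fixed $N$, a mass $1/N$ eventually has $q_0\ge(N\lambda)^2$. As in Appendix A.3, the clock stays below $8(N\lambda)^{1-l}$. Hence $\tau(\Delta)=o(\lambda^{1-l})$.

### C.2 Case 2: infinitely many atoms

Let $\rho(\{j\})=2^{-j}$ for $j\ge1$. Start one atom, of mass $w=\Theta(\kappa^l\lambda^{1/2})$, at $(\lambda,\lambda)$. Start all others at $(c\lambda,c\lambda)$, so that $A=\Omega$. By Lemma 1(i), we can fix $c>0$ so small that these others remain $O(\lambda)$ up to $\theta=9\lambda^{1-l}$.

For $\theta\ge8\lambda^{1-l}$, the special atom has $h'\ge(2\kappa)^{-l}$ by Lemma 1(ii) and (iii). Its contribution $wh$ would thus diverge at $\theta=9\lambda^{1-l}$, so the clock never gets there.

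On the other hand, (5) gives $1-\kappa s^2\le\exp(-l\kappa(a^2-\lambda^2))$ for this atom, and so $h'=O(\kappa^{-l})$ by (6). By (7), $|\partial_\tau\mathscr R_l|=O(\lambda^{1/2})$ at all times. No window of bounded length can contain the drop.

### C.3 Case 3: no common threshold in (c)

On $\Omega=(0,1)$, start the neurons $\omega\le\lambda$ at $(\lambda,\lambda)$ and the others at $(-\lambda,\lambda)$. Then $D=\Omega$. Since $\lambda H\to\infty$, the first group keeps the clock below $8\lambda^{1-l}$.

In the second group, Lemma 1(iv) gives $|a|,s\le\lambda$, and so $s'\ge-l\lambda^{l-1}s$. Hence $s\ge\exp(-8l)\,\lambda$ for all $\tau$, and there is no collapse.

### C.4 Case 4: width $m=z$ in Theorem 2

Suppose that the hypotheses of Theorem 2 hold for some $(\sigma,\varphi,\mathrm P_A)$ with $\sigma_0=0$ and $\delta<\|\varphi\|_{L^2}^2/2$. Replace $\mathrm P_A$ by the equal mixture of the point mass at $0$ and the law of $2a$, where $a\sim\mathrm P_A$.

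Since $U(0)=V(0)=0$, neurons of $Z^*$ that start at $a=s=0$ never move. Rescaling the others shows that the new limiting risk is $\mathscr R_\infty(2t,4\varepsilon)$. It satisfies Definition 1 with new constants $c_l$, so the hypotheses still hold.

With probability $2^{-m}$, all output weights start at zero. Conditionally on this event, Proposition 1 applies with the point mass at $0$, whose limiting risk is constantly $\|\varphi\|_{L^2}^2/2>\delta$. Fix any $\varepsilon,T,M$, use the step size of Theorem 2 with $z=m$, and take first $d$ and then $m$ large. The proposition, with confidence parameter $1$, gives $\mathscr R^{(n)}>\delta$ with conditional probability at least $1/2$. The failure probability is therefore at least $2^{-m-1}$, which exceeds $e^{-z}$ for large $m$.
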